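# ETH-Tight Complexity of Risk–Cost Kinodynamic Planning under Additive Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—**This paper determines the time needed to approximate the risk–cost Pareto front of a stochastic kinodynamic planning problem in fixed dimension $d$. The dynamics are nonlinear, hybrid and Lipschitz, and plans are sequences of continuously parameterized feedback policies. Every continuous coordinate receives additive noise from a fixed joint density that is Hölder continuous in $L^1$ and has a finite moment. Let $S$ be the Lipschitz constant times the horizon, divided by the tolerance. From the Kolmogorov widths of the density we define an effective dimension $D(S)$. We prove that the sparse planner SMO-SST, run on particles, approximates the whole front with high probability in time $S^{O(D(S))}$. For every such density that is computable, time $S^{o(D(S))}$ is impossible under the randomized Exponential Time Hypothesis (ETH). The hard instances use either a second disturbance or a Lipschitz constant polynomial in the inverse tolerance. Gaussian noise gives the smallest possible exponent, $D=\Theta((\log S/\log\log S)^{d/(d+1)})$. Uniform, Laplace and Beta(3,3) noise give the largest, $D=\Theta(\log S/\log\log S)$.

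## I. Introduction

This paper asks how much computation it takes to trade the probability of a safety violation against expected cost for a stochastic nonlinear system. Deterministic kinodynamic planning in fixed dimension has polynomial-time approximation algorithms for a point mass with a safety margin [2]. Stable Sparse RRT (SST) [3] uses the same principle as those algorithms: one trajectory per small ball of states is enough. Recent work bounds such trees by a polynomial in the horizon for differentially flat systems [4].

Under noise, a partial plan ends in a probability distribution, and distributions form an infinite-dimensional space. Particle approximations [5] and multi-objective search [6] address this for restricted models. Vielmetti, Cherenson and Panagou [1] treat nonlinear, non-Gaussian, reactive systems. Their planner, SMO-SST, keeps a few plans per Wasserstein ball, and they prove that it is asymptotically near-optimal when distributions are propagated exactly. They bound the tree by covering all distributions, which takes a number of balls exponential in the inverse radius. The radius their analysis requires can itself be exponentially small in the horizon. They leave guarantees for particles open.

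The covering number of the *reachable* distributions is a known measure of planning difficulty [7], but for continuous states a small covering dimension is an extra hypothesis [8]. Efficient approximations for partially observed problems typically rely on filter stability [9] or observability [10]. For fully observed problems with finitely many actions, [11] determines how noise affects the number of simulator calls.

These results leave open whether a sparse tree of distributions is actually small, and whether another algorithm could be much faster. We answer both questions for Lipschitz systems in fixed dimension with additive noise satisfying Assumption 1 below. No mixing or contraction is assumed. Our contributions are:

1. **Reachable distributions:** At resolution $1/S$, their worst-case covering number is $S^{\Theta(D(S))}$, with an upper bound independent of the horizon (Theorems 1 and 3).
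2. **Algorithm and optimality:** Particle SMO-SST approximates the front in time $S^{O(D(S))}$. For every computable noise density in the class, this exponent is optimal up to a constant under randomized ETH (Theorems 2 and 4).
3. **Evaluation:** We compute $D$ for standard noise laws, which separates Gaussian from uniform noise. A single integrator in a corridor already attains the worst-case covering number (Propositions 1 and 2).

The covering argument adapts the iterated ball coverings used for attractors of dissipative equations [12], [13]. The tracking of a target plan through representatives follows [1], [3]. The reduction uses the packing of clauses into integers familiar from $k$-SUM [14].

*Organization:* Sections II and III give the model and the problem, Section IV the planner, and Section V the main theorems. Section VI evaluates the bounds, and Section VII concludes.

## II. System Model

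*Notation:* $|\cdot|$ is the Euclidean norm or cardinality. $\|\cdot\|$ is the total variation norm of a signed measure, which is the $L^1$ norm for densities. Logarithms are in base 2, and $\operatorname{clip}$ is projection onto $[0,1]$. The constants $C,c>0$, and those in asymptotic notation, depend only on the fixed data $\varphi,d,p,|\mathbb M|,\tau_{\max}$ introduced below.

The joint state of the robot and its environment is $y=(x,m)\in\mathcal Y=\mathbb R^d\times\mathbb M$, where $\mathbb M$ is a finite set of modes. Under a control $u_t$ it evolves by

$$(z_{t+1},m_{t+1})=F(y_t,u_t,\nu_t),\qquad x_{t+1}=z_{t+1}+w_t. \tag{1}$$

The nominal successor $z_{t+1}$ lies in $\mathcal Z=[-1,1]^d$. The sequences $(\nu_t)$ and $(w_t)$ are IID and mutually independent. The law of $\nu_t$ is arbitrary, and $w_t$ has density $\varphi$. Write $\varphi_z=\varphi(\cdot-z)$.

**Assumption 1 (Noise).** For some $\alpha\in(0,1]$, $\mathbb E|w_t|^\alpha<\infty$ and $\|\varphi_z-\varphi\|\le C|z|^\alpha$ for all $z$.

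This assumption is not made in [1]. It replaces the boundary condition used there, and the safe set $\mathcal Y_{\rm safe}$ may be any Borel set.

Let $b_t\in\{0,1\}$ indicate whether the system has left $\mathcal Y_{\rm safe}$ by time $t$. The augmented state is $s=(y,b)$. For joint or augmented states, let $d_{\mathcal Y}=\min\{1,|x-x'|\}$ if the discrete components agree, and $d_{\mathcal Y}=1$ otherwise. The associated Wasserstein distance satisfies $W_1(P,P')\le\frac12\|P-P'\|$.

### A. Feedback Policy Sequences

Policies $u=\pi_\theta(y)$ are indexed by $\theta\in\Theta=[0,1]^p$.

**Definition 1 (Policy Sequence).** A policy sequence $\sigma=((\theta_j,\tau_j))_{j=1}^k$ runs each $\pi_{\theta_j}$ in turn for $\tau_j\in\{1,\dots,\tau_{\max}\}$ steps. Concatenation is written $\sigma\Vert\gamma$.

The running cost $\ell(y,u)$ and terminal cost $\ell_T(y)$ take values in $[0,1]$. Write $F_\theta$ and $\ell_\theta$ for $F$ and $\ell$ with $u=\pi_\theta(y)$.

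**Assumption 2 (Regularity).** For some $\Lambda\ge1$, each of

$$\mathbb E\,d_{\mathcal Y}\big(F_\theta(y,\nu),F_{\theta'}(y',\nu)\big),\qquad|\ell_\theta(y)-\ell_{\theta'}(y')|,\qquad|\ell_T(y)-\ell_T(y')|$$

is at most $\Lambda\,(d_{\mathcal Y}(y,y')+|\theta-\theta'|)$.

The expectation allows random mode switches with Lipschitz probabilities, as in [1].

## III. Problem Formulation

Fix an initial state $y_{\rm init}$, and let $\Sigma$ be the set of policy sequences of length at most $K$.

**Definition 2 (Objective).** If $\sigma$ lasts $T$ steps, let $P_\sigma$ be the law of $s_T$, and let $J=(J_{\rm risk},J_{\rm cost})$ with

$$J_{\rm risk}(\sigma)=\mathbb E\,b_T,\qquad J_{\rm cost}(\sigma)=\mathbb E\Big[\sum_{t<T}\ell(y_t,u_t)+\ell_T(y_T)\Big].$$

**Definition 3 ($\varepsilon$-Front).** For $\varepsilon\in(0,1]$, a finite set $\mathcal A\subset\Sigma$ is an *$\varepsilon$-front* if every $\sigma\in\Sigma$ has some $\hat\sigma\in\mathcal A$ with $J(\hat\sigma)\le J(\sigma)+(\varepsilon,\varepsilon)$ componentwise.

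An $\varepsilon$-front contains an approximate solution of the chance-constrained problem for every risk threshold. We measure the size of an instance by

$$S=\Lambda K/\varepsilon,$$

and all results concern sufficiently large $S$.

**Definition 4 (Effective Dimension).** The Kolmogorov widths of the noise are

$$a_n=\inf_{V}\ \sup_{z\in\mathcal Z}\operatorname{dist}(\varphi_z,V),$$

where $V$ ranges over subspaces of $L^1(\mathbb R^d)$ of dimension at most $n$. The *effective dimension* is

$$D(S)=\min\{n\ge1:\ a_n^{\,n}<1/S\}.$$

The widths are nonincreasing and at most 1. Hence $D$ is nondecreasing, and

$$D(S^k)\le k\,D(S)\qquad(k=1,2,\dots). \tag{2}$$

## IV. Methods

### A. Preliminaries: SMO-SST

The planner of [1] grows a tree whose nodes $v$ carry policy sequences $\sigma_v$. A *witness* consists of a depth, a fixed center distribution, and a set of *representatives*. The representatives are the active nodes.

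When a node is offered to a witness, dominated candidates are discarded, and one cheapest candidate is kept in each risk interval of width $\delta$. Inactive nodes are stored only while they have an active descendant.

The candidate that is lexicographically smallest in (cost, risk) is never dominated. The update therefore has the following property.

**(P)** A witness has at most $2/\delta$ representatives, and the cheapest one costs no more than any node ever offered to it.

### B. Particle SMO-SST

We estimate each node from fresh rollouts of its entire sequence. All comparisons, including those in (P), use these estimates.

**Algorithm 1** (parameters $\delta,N_p,N$).

1. Create the root, with the empty sequence, and its witness.
2. Repeat $N$ times:
   - Draw uniformly an active node $v$ of depth less than $K$, a parameter $\theta$, and a duration $\tau$.
   - Simulate $\sigma_v\Vert(\theta,\tau)$ independently $N_p$ times from $y_{\rm init}$. Record its empirical terminal law, risk and cost in a child of $v$.
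   - Offer the child to the $W_1$-nearest witness of the same depth. If none is within $\delta$, offer it to a new witness centered at its empirical law.
3. Return the sequences of the active nodes.

Simulator steps, cost and safety evaluations, and arithmetic operations count as unit time.

## V. Analysis

We first bound $D$ and show that it controls the number of reachable distributions. This gives the running time of Algorithm 1. We then show that the same quantity measures how much data a state distribution can store, which gives the lower bounds. Assumptions 1 and 2 hold throughout.

### A. Range of the Effective Dimension

**Lemma 1.** With $L=\log S$,

$$c\,(L/\log L)^{d/(d+1)}\le D(S)\le C\,L/\log L.$$

*Proof.* Spanning $V$ by the translates $\varphi_z$ at grid points gives $a_n\le Cn^{-\alpha/d}$, and hence the upper bound.

For the lower bound, take complex functions $g_1,\dots,g_I$ bounded by 1 and points $z_1,\dots,z_{I'}\in\mathcal Z$. Let $\varsigma$ be the $I$-th largest singular value of the matrix $(\int g_i\varphi_{z_j})$. Replacing each $\varphi_{z_j}$ by an element of an $(I-1)$-dimensional space makes the rank less than $I$. Each entry changes by at most the approximation error, so

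$$a_{I-1}\ge \varsigma/\sqrt{II'}. \tag{3}$$

Choose $c_0\in(0,1]$ such that the characteristic function $\hat\varphi$ has modulus at least $1/2$ on $[0,c_0]^d$. Use the functions $e^{\mathrm i\xi\cdot x}$ with $\xi\in\frac{c_0}k\{0,\dots,k-1\}^d$, and the points $z\in\frac1k\{0,\dots,k-1\}^d$.

The matrix is $\operatorname{diag}(\hat\varphi(\xi))$ times the $d$-th tensor power of a Vandermonde matrix. The nodes of that matrix lie on the unit circle, at least $c_0/(2k^2)$ apart. By Lagrange interpolation, its inverse has entries at most $(4k^2/c_0)^k$. Thus $\varsigma\ge k^{-Ck}$, and (3) gives $a_n\ge2^{-Cn^{1/d}\log n}$ for $n\ge2$. It follows that $CD^{1+1/d}\log D\ge L$. ∎

### B. Size of the Reachable Set

Let $Q_\theta$ be the one-step Markov kernel of the augmented state under $\pi_\theta$.

**Lemma 2 (Smoothing).** For probability laws $P,P'$,

$$\|PQ_\theta-P'Q_{\theta'}\|\le C\Lambda^\alpha\big(W_1(P,P')+|\theta-\theta'|\big)^\alpha.$$

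*Proof.* First take point masses at $s$ and $s'$. If their flags differ, the bound is trivial. Otherwise, condition on a common $\nu$. By Assumption 1, the laws of the next joint states differ in norm by at most $C\,d_{\mathcal Y}(F_\theta(y,\nu),F_{\theta'}(y',\nu))^\alpha$. Updating the flag does not increase this. Average over $\nu$ and over a coupling of $P$ and $P'$, using Jensen's inequality and Assumption 2. ∎

**Corollary 1 (Sensitivity).** Let $W_1(P_\sigma,P_{\sigma'})\le h\le1/\Lambda$. Let $\gamma,\gamma'$ have length at most $K$ and be identical, except that their first parameters may differ by up to $h$. Then

$$\begin{aligned}J_{\rm risk}(\sigma'\Vert\gamma')&\le J_{\rm risk}(\sigma\Vert\gamma)+CK(\Lambda h)^\alpha,\\ J_{\rm cost}(\sigma'\Vert\gamma')-J_{\rm cost}(\sigma')&\le J_{\rm cost}(\sigma\Vert\gamma)-J_{\rm cost}(\sigma)+CK(\Lambda h)^\alpha.\end{aligned}$$

*Proof.* For empty continuations, use that $b$ is 1-Lipschitz. Otherwise, the first running costs and the subtracted terminal costs differ by at most $3\Lambda h$ in total. By Lemma 2, the two laws are within $C(\Lambda h)^\alpha$ in norm after each step of the first segment. Later kernels coincide and do not increase the norm. Sum over at most $K\tau_{\max}$ steps. ∎

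Pruning errors therefore do not grow exponentially. The next theorem limits the number of witnesses.

**Theorem 1 (Covering the Reachable Set).** For all sufficiently large $S\ge\Lambda$ and every $k$, the laws of all policy sequences of length $k$ are covered by $S^{O(D(S))}$ total variation balls of radius $2/S$.

*Proof.* Put $n=D(S)$ and $a=S^{-1/n}$. Then $a>a_n$, and Lemma 1 gives $a\le1/5$.

Choose $V_0$ of dimension at most $n$ within distance $a$ of every $\varphi_z$. For a mode $m$ and a flag $b$, let $E_{m,b}$ be the linear isometry that attaches $(m,b)$ to a density and then updates the flag. The space $V=\sum_{m,b}E_{m,b}V_0$ has dimension $n'\le2|\mathbb M|n$.

For a signed measure $\mu$, the measure $\mu Q_\theta$ is an integral of the measures $E_{m,b}\varphi_z$ against a signed measure of norm at most $\|\mu\|$. Distance to $V$ is a seminorm, so

$$\operatorname{dist}(\mu Q,V)\le a\|\mu\|$$

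for every segment kernel $Q=Q_\theta^\tau$.

The ball of radius 2 in $V$ has an $a$-net of size at most $(1+4/a)^{n'}\le a^{-2n'}$. By linearity, $Q$ maps any ball of radius $r$ into a union of $a^{-2n'}$ balls of radius $2ar$. Iterating, any fixed product of $2n$ segment kernels maps the whole unit ball into

$$a^{-4nn'}=S^{4n'}\quad\text{balls of radius}\quad(2a)^{2n}\le a^n=1/S.$$

Now round the last $\min\{k,2n\}$ parameters of a sequence to a grid of mesh $S^{-C}$. By Lemma 2, a large constant $C$ makes the terminal law move by at most $1/S$. There are $S^{O(n)}$ rounded endings. If $k<2n$, their laws form the cover. Otherwise, apply the preceding covering to each ending, since the law at its start lies in the unit ball. ∎

The system may remember its early controls indefinitely. The proof shows that only $O(D)$ real numbers' worth of that memory is visible at resolution $1/S$.

### C. Finite-Time Near-Optimality

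**Theorem 2 (Running Time).** There are constants $C_0,C_1$ with the following property. Let $\beta\in(0,1)$ and

$$\delta=S^{-C_0},\qquad N\ge S^{C_1D(S)}\log(2/\beta),\qquad N_p\ge S^{C_1}\log(2N/\beta).$$

With probability at least $1-\beta$, Algorithm 1 returns an $\varepsilon$-front and never stores more than $S^{O(D(S))}$ nodes. For the smallest such $N$ and $N_p$, it then takes time $S^{O(D(S))}\log^{O(1)}(2/\beta)$.

*Proof.* Call a node *accurate* if its empirical law is within $\delta/4$ of the true law in $W_1$ and its estimated cost is within $\delta$ of the true cost.

*Accuracy.* By the moment assumption, a cube of side $\delta^{-O(1)}$ contains $x_t$ with probability at least $1-\delta/16$, for every $t\ge1$. Partition the augmented states into $N_c=\delta^{-O(1)}$ cells, one for the outside of the cube and the rest of diameter at most $\delta/16$. If every cell frequency has error at most $\delta/(4N_c)$, coupling cell by cell gives $W_1$ error at most $\delta/16+\delta/16+\delta/8$.

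Rollouts are fresh and total costs are at most $K\tau_{\max}+1$. By Hoeffding's inequality, all $N$ nodes are accurate except with probability $\beta/2$.

*Size.* Witness centers of equal depth are more than $\delta$ apart. While all nodes are accurate, the corresponding true laws are more than $\delta/2$ apart in $W_1$, hence more than $\delta$ apart in norm. Apply Theorem 1 at $4/\delta$, together with (2) and (P). There are at most $B=S^{O(D(S))}$ witnesses and active nodes, and at most $KB$ inactive ancestors.

*Progress.* Divide $[0,1]$ into at most $3/\varepsilon$ risk intervals of width at most $\varepsilon/2$. From each interval attained by $\Sigma$, choose a *target* sequence whose cost is within $\varepsilon/2$ of the infimum for that interval. It suffices to match every target within $\varepsilon/2$.

Split the run into $K$ phases of at least $\lfloor N/K\rfloor$ iterations. Fix a target $((\theta_j,\tau_j))_{j=1}^k$, and let $v_0$ be the root. An iteration of phase $j$ *succeeds* if it does both of the following:

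- It selects the currently cheapest representative of the witness that received $v_{j-1}$.
- It draws $\tau_j$ and a parameter within $\delta$ of $\theta_j$.

Let $v_j$ be the child produced by the first success. While all nodes are accurate, each iteration succeeds with conditional probability at least $(\delta/\sqrt p)^p/(B\tau_{\max})$. For large $C_1$, the probability that all nodes are accurate but some phase fails for some target is at most $\beta/2$.

*Error.* The representative $r$ selected in phase $j$ satisfies

$$W_1(P_{\sigma_r},P_{\sigma_{v_{j-1}}})\le3\delta,\qquad J_{\rm cost}(\sigma_r)\le J_{\rm cost}(\sigma_{v_{j-1}})+2\delta,$$

by accuracy and (P). Let $\gamma_j$ be the part of the target after segment $j$. Corollary 1 gives, in both components,

$$J(\sigma_{v_j}\Vert\gamma_j)\le J(\sigma_{v_{j-1}}\Vert\gamma_{j-1})+CK(\Lambda\delta)^\alpha.$$

Apply the corollary once more, with empty continuations, to the final cheapest representative of the witness that received $v_k$. This active node matches the target within $CK^2(\Lambda\delta)^\alpha$, which is at most $\varepsilon/2$ for large $C_0$.

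Each iteration performs $N_p$ rollouts and solves at most $B$ assignment problems of size $N_p$. This gives the time bound. ∎

The planner does not use the subspace $V$ or any formula for $\varphi$. The widths enter only in deciding when to stop.

### D. Storing Data in a State Distribution

A *basic instance* has one mode, no unsafe states, $x_0=0$, unit durations, and constant scalar policies $u=\theta\in[0,1]$. We consider two types.

- **Type I:** $\nu_t$ is uniform on $[0,1]$, and $\Lambda=\sqrt d$.
- **Type II:** $\nu_t$ is absent, so $x_{t+1}=f(x_t,u_t)+w_t$, and $\Lambda$ may be polynomial in $1/\varepsilon$.

Call $\varphi$ *computable* if the mass of a rational box can be found within $\zeta$ in time polynomial in $1/\zeta$ and the bit length of the box.

A large width provides test functions that distinguish many translates of the noise. We find them by the maximum-volume construction of an Auerbach basis.

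**Lemma 3 (Test Functions).** Let $n\ge1$, let $a\le\min\{a_{n+1},1/2\}$ be a power of two, and let $\zeta\in(0,1)$. There are points $z_*,z_0,\dots,z_n\in\mathcal Z$ and piecewise multilinear functions $g_0,\dots,g_n$, with supremum norms and Lipschitz constants at most $G=a^{-C}$, such that

$$\Big|\int g_j\varphi_{z_i}-\mathbf 1_{i=j}\Big|\le\zeta,\qquad i\in\{*,0,\dots,n\}.$$

If $\varphi$ is computable, they can be found in time $(a^{-n}/\zeta)^{O(1)}$.

*Proof.* Let $h$ be a large constant power of $a$. Let $\chi_k$ be the tensor-product hat functions of the grid $h\mathbb Z^d$.

The kernel $h^{-d}\sum_k\chi_k(x)\chi_k(x')$ integrates to one, is at most $h^{-d}$, and vanishes when $|x-x'|_\infty>2h$. By Assumption 1, applying it changes $\varphi_z$ by at most $Ch^\alpha$ in norm. Keeping only the $N_h=h^{-O(1)}$ hats centered in $[-1/h,1/h]^d$ adds an error of at most $Ch^\alpha$.

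For each grid point $z\in\mathcal Z$, let $\Phi(z)\in\mathbb Q^{N_h}$ approximate $(\int\chi_k\varphi_z)_k$ within $\min\{a/4,\zeta/G\}$ in the 1-norm. Define $R\xi=h^{-d}\sum_k\xi_k\chi_k$, so that $\|R\xi\|\le|\xi|_1$. For small $h$, every $\varphi_z$ with $z\in\mathcal Z$ is within $a/2$ of some $R\Phi(z')$.

Since $a\le a_{n+1}$, every subspace of $\mathbb R^{N_h}$ of dimension at most $n+1$ is therefore at 1-norm distance at least $a/2$ from some $\Phi(z')$. The Euclidean distance is at least $a/(2\sqrt{N_h})$.

Choose $n+2$ grid points whose vectors $\Phi$ have maximal Gram determinant. This determinant is positive. By maximality,

$$\text{each chosen vector is at least } a/(2\sqrt{N_h})\text{ from the span of the others.} \tag{4}$$

The dual basis vectors thus have norm at most $2\sqrt{N_h}/a$. Use their entries as the coefficients of $g_j$ in the hats $\chi_k$. The bounds follow, and exhaustive search examines $a^{-O(n)}$ tuples. ∎

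The expectations of these functions can be made to act as writable registers.

**Lemma 4 (Registers).** In the setting of Lemma 3, put $\lambda=1/(12(n+1)G)$. There is a map $\psi:\mathbb R^d\to[-\frac12,\frac12]^{n+1}$ with $\frac12$-Lipschitz coordinates and the following property. For every $\Gamma:[0,1]\to[-\frac12,\frac12]^{n+1}$ with $\frac12$-Lipschitz coordinates, some Type I dynamics satisfies

$$\big|\mathbb E[\psi(x_{t+1})\mid x_t]-\lambda\big(\psi(x_t)+\Gamma(u_t)\big)\big|_\infty\le\zeta. \tag{5}$$

*Proof.* Divide $[0,1]$ into $n+1$ equal intervals. Let $t_i(\nu)$ rise linearly from $-1$ to $2$ and return linearly to $-1$ on the $i$-th interval, and equal $-1$ elsewhere. For $\rho\in[-1,1]^{n+1}$, define

$$\bar F(\rho,\nu)=z_*+\sum_{i=0}^n\operatorname{clip}\big(t_i(\nu)+\rho_i\big)\,(z_i-z_*).$$

At most one summand is nonzero, so $\bar F\in\mathcal Z$.

Given that $\nu$ lies in the $i$-th interval, $t_i(\nu)$ is uniform on $[-1,2]$. The clipped value is then 1 with probability $(1+\rho_i)/3$, is 0 with probability $(1-\rho_i)/3$, and is otherwise uniform. Hence $\bar F(\rho,\nu)$ has law

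$$\mu_0+\frac1{3(n+1)}\sum_i\rho_i\,(\delta_{z_i}-\delta_{z_*}),$$

where $\mu_0$ does not depend on $\rho$.

Let $\bar g_j\in[-G,G]$ approximate $\int g_j\,d(\mu_0*\varphi)$ within $\zeta$, and set $\psi_j=(g_j-\bar g_j)/(4G)$. Lemma 3 gives $|\mathbb E\psi_j(\bar F(\rho,\nu)+w)-\lambda\rho_j|\le\zeta$. Take

$$F(x,u,\nu)=\bar F(\psi(x)+\Gamma(u),\nu).$$

For every $\nu$, this map is $\sqrt d$-Lipschitz in $x$ and in $u$. ∎

Call a pair of positive integers $(n,L)$ *admissible* if $n+2\le D(2^L)$. For such a pair, $a_{n+1}\ge2^{-L/(n+1)}$, so Lemma 3 applies with $a=2^{-\lceil L/n\rceil}$. Lemma 1 also gives $n\log(n+1)\le C_2L$ for a constant $C_2$. Consequently,

$$\lambda^{-n}=2^{O(L)}. \tag{6}$$

We now specify how controls write to the registers. A *symbol* is a pair $(j,\omega)$ with $0\le j<n$ and $\omega\in\{0,1\}^L$. Identify the symbols with equally spaced points of $[0,1]$, including both endpoints. Given vectors $e_j(\omega)\in[-\frac12,\frac12]^n$, put $\eta=2^{-L}/(2n)$ and

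$$\Gamma(j,\omega)=\big(\Gamma_0,\ \eta\lambda^je_j(\omega)\big),\qquad\Gamma_0\in\{-\tfrac12,\tfrac12\}.$$

Interpolate linearly between symbols. Define the *ideal registers* by

$$X_0=\psi(0),\qquad X_{t+1}=\lambda(X_t+\Gamma(u_t)).$$

By (5), $|\mathbb E\psi(x_t)-X_t|_\infty\le2\zeta$. Write $X=(X^0,X')$, where $X^0$ is the first coordinate.

A control sequence is *ordered* if $u_t=(t,\omega_t)$ for $t=0,\dots,n-1$. Along an ordered sequence,

$$X'_t=\lambda^t\Big(X_0'+\eta\sum_{j<t}e_j(\omega_j)\Big). \tag{7}$$

**Theorem 3 (Tightness of the Cover).** For every sufficiently large $S$, some Type I system has $S^{\Omega(D(S))}$ reachable laws of equal depth that are pairwise at least $1/S$ apart in $W_1$.

*Proof.* Take $n=D(2^L)-2$. Let $e_j(\omega)$ be the $(j+1)$-th unit vector, multiplied by $2^{-L-1}$ times the integer with binary digits $\omega$.

By (7), the $2^{nL}$ ordered sequences give values of $X_n$ separated in the maximum norm by $\lambda^n\eta2^{-L-1}$. This is $2^{-O(L)}$ by (6). Choose $\zeta$ to be one eighth of it. Each $\psi_j$ is 1-Lipschitz for $d_{\mathcal Y}$, so the laws are $2^{-O(L)}$ apart in $W_1$. Take $L=\lfloor c\log S\rfloor$ and use (2). ∎

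### E. Optimality of the Exponent

Theorem 3 limits planners that cover the reachable set. The next theorem applies to all algorithms.

We use randomized ETH together with the sparsification lemma [15]. They give a constant $c_*>0$ such that no bounded-error randomized algorithm decides 3-SAT in time $O(2^{c_*M})$. Here $M$ is the number of variables plus twice the number of clauses.

**Theorem 4 (Lower Bound).** Let $\varphi$ be computable, and assume randomized ETH. There is $c>0$ such that no randomized algorithm finds an $\varepsilon$-front, with probability at least $2/3$, in time $S^{cD(S)}$ on all Type I instances with large $S$. The same holds for Type II. The instances are given by explicit piecewise polynomial formulas of size $S^{O(1)}$.

*Proof.* Take a 3-SAT formula of size $M$, and suppose for now that $(n,L)$ is admissible and $nL\ge M$.

*Step 1: Encoding the formula.* Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3+q+q'-3=0$, with two new Boolean variables $q,q'$. Split the variables into $n$ blocks $\omega_0,\dots,\omega_{n-1}$ of $L$ bits, padding as needed. Split the equations into $n$ groups of at most $L$.

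Within each group, add the left sides with weights $1,4,\dots,4^{L-1}$. Every left side lies in $[-3,2]$, so the sum vanishes only if all its terms do. The vector of the $n$ sums is affine in the variables. After division by $4^{L+1}$, it has the form $\sum_je_j(\omega_j)$ with $e_j(\omega)\in[-\frac12,\frac12]^n$.

Thus $|\sum_je_j(\omega_j)|^2$ is zero when all equations hold, and is otherwise at least $\Delta=16^{-L-1}$. Use these vectors in $\Gamma$.

*Step 2: A clock.* Give $\Gamma_0$ the sign opposite to that of $X_0^0$. Put $X^\infty=\lambda\Gamma_0/(1-\lambda)$ and

$$\kappa(X)=\frac{X^0-X^\infty}{X_0^0-X^\infty}.$$

The denominator has modulus at least $\lambda/2$. For every control sequence, $\kappa(X_t)=\lambda^t$.

*Step 3: Costs.* At a symbol $u=(j,\omega)$, define

$$\begin{aligned}\ell_1(X,u)&=|e_j(\omega)|^2+\tfrac2\eta\big\langle e_j(\omega),\ \lambda^{-j}X'-X_0'\big\rangle,\\ \ell_2(X,u)&=\lambda^{2j}-2\lambda^j\kappa(X).\end{aligned}$$

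Interpolate both linearly in $u$. Let $\ell_3(u)$ be the distance from $u$ to the nearest symbol.

By (7), the values of $\ell_1$ along an ordered sequence sum to $|\sum_je_j(\omega_j)|^2$. Also,

$$\ell_2(X_t,(j,\omega))=(\lambda^j-\lambda^t)^2-\lambda^{2t},$$

so using a symbol with $j\ne t$ at a time $t<n$ adds at least $\lambda^{2n}$.

Set $K=n$. Take the running cost $\bar\ell=\ell_1+A_1\ell_2+A_2\ell_3+A_3$ and the terminal cost $A_4\kappa+A_5$. The *ideal cost* of a sequence is the sum of these along $(X_t)$. With suprema taken over $X\in[-\frac12,\frac12]^{n+1}$ and $u\in[0,1]$, choose the weights in order:

- $A_1\ge\lambda^{-2n}(2n\sup|\ell_1|+1)$. Then any unordered sequence of $n$ symbols costs at least 1 more than any ordered one.
- $A_2$ is at least the Lipschitz constant, in the 1-norm, of $(u_t)\mapsto\sum_{t<n}(\ell_1+A_1\ell_2)(X_t,u_t)$. Then rounding a length-$n$ sequence to the nearest symbols does not increase its cost.
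- $A_3$ makes $\bar\ell$ nonnegative.
- $A_4\ge\lambda^{-n}(n\sup\bar\ell+1)$. Then any shorter sequence costs at least 1 more than any sequence of length $n$.
- $A_5$ makes the terminal cost nonnegative.

By (6), all weights can be taken to be $2^{O(L)}$, independently of $\zeta$. An ordered sequence has ideal cost $J_0+|\sum_je_j(\omega_j)|^2$, where $J_0$ is a constant. Any sequence of ideal cost below $J_0+\Delta$ therefore has length $n$ and rounds to a satisfying assignment.

Divide both costs by a number $A=2^{O(L)}$ with $A\ge J_0+1$, chosen so that they lie in $[0,1]$ and are 1-Lipschitz in $u$ and in the maximum norm of $X$. Substituting $X=\psi(x)$ defines a Type I instance.

The costs are affine in $X$. Hence the true expected cost is within $2(n+1)\zeta$ of the ideal cost divided by $A$. Take $\varepsilon=\Delta/(10A)$ and $\zeta=2^{-O(L)}$ small enough that this error is at most $\varepsilon$.

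If the formula is satisfiable, every $\varepsilon$-front contains a sequence of ideal cost at most $J_0+3A\varepsilon<J_0+\Delta$. Rounding and testing the returned sequences therefore decides the formula. The instance has $2^L\le S\le2^{O(L)}$ and is constructed in time $2^{O(L)}$.

*Step 4: Removing $\nu$.* For Type II, let $\Omega=2^{O(L)}$ be an integer with $\Omega^{-\alpha}\le\zeta$, and set

$$f(x,u)=F\big(x,u,\ \Omega x^{(1)}\bmod1\big),$$

where $x^{(1)}$ is the first coordinate of $x$. Since $F=z_*$ at $\nu=0$ and $\nu=1$, the map $f$ is Lipschitz, with constant $O(n\Omega)$.

For $t\ge1$, the law of $x_t$ is a mixture of translates of $\varphi$. Averaging its density over the grid cubes of side $1/\Omega$ changes it by $O(\Omega^{-\alpha})$ in norm. Under the averaged law, $\Omega x^{(1)}\bmod1$ is uniform and independent of the cube, while $\psi$ varies by $O(1/\Omega)$ within a cube. Thus, for $t\ge1$,

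$$\mathbb E\psi(x_{t+1})=\lambda\big(\mathbb E\psi(x_t)+\Gamma(u_t)\big)+O(\zeta).$$

The first step gives $x_1\sim\varphi_{z_*}$ for every control. Start the ideal registers at time 1, with $X_0$ a $\zeta$-approximation of $\int\psi\varphi_{z_*}$, and set $K=n+1$.

With $\vartheta(x)=\operatorname{clip}(\Omega^2|x|_\infty)$, replace $\ell$ by $\vartheta\ell$ and $\ell_T$ by $1-\vartheta(1-\ell_T)$. The first step is now free, and the empty sequence costs 1. At later times $\vartheta<1$ has probability $O(\Omega^{-\alpha})$, because the averaged density is at most $\Omega^d$. After decreasing $\zeta$ by a constant factor, Step 3 applies to the controls following the first, and still $S=2^{O(L)}$.

*Step 5: Choosing $L$.* Let $L_*$ be the least $L$ for which $(\lceil M/L\rceil,L)$ is admissible. Since $D\to\infty$, we have $L_*=o(M)$. Minimality and (2) give

$$L_*D(2^{L_*})\le2L_*\Big(\frac M{L_*-1}+3\Big)=O(M).$$

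The reduction does not need to compute $D$. It tries $L=1,2,\dots$ with $n=\lceil M/L\rceil$, skipping values with $n\log(n+1)>C_2L$. It stops when the search in Lemma 3 returns vectors satisfying (4). These two checkable conditions are all that Steps 1–4 use, and they hold by $L=L_*$.

By (2), a planner with running time $S^{cD(S)}$ would decide the formula in time

$$2^{O(L_*)+O(cL_*D(2^{L_*}))}=2^{o(M)+O(cM)}.$$

For small $c$, this contradicts randomized ETH. ∎

Since $D(S)\to\infty$, under randomized ETH no computable density satisfying Assumption 1 admits an algorithm polynomial in $S$.

## VI. Evaluation of the Bounds

### A. Standard Noise Laws

Call a density on $\mathbb R$ *finitely smooth* if it meets two conditions. It is $C^\infty$ away from finitely many points, with integrable derivatives on each piece. Some derivative, possibly of order zero, jumps at one of those points.

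Examples are the uniform, triangular, Laplace and truncated Gaussian densities, and the Beta(3,3) density used in [1]. Products of these examples have bounded variation and a finite mean, so they satisfy Assumption 1 with $\alpha=1$. They are computable when their parameters are rational.

**Proposition 1 (Exponents).** Let $L=\log S$.

1. If $\varphi$ is a nondegenerate Gaussian, then $D(S)=\Theta((L/\log L)^{d/(d+1)})$.
2. If Assumption 1 holds and the first coordinate of $w_t$ has a finitely smooth density, then $D(S)=\Theta(L/\log L)$.

*Proof.* Lemma 1 supplies one inequality in each case.

For part 1, an affine change of variables makes $\varphi$ standard and keeps $z$ bounded. The Hermite expansion is $\varphi_z=\varphi\sum_{\mathbf j}z^{\mathbf j}\mathrm{He}_{\mathbf j}/\mathbf j!$. It has at most $k^d$ terms of total degree less than $k$. By Cauchy–Schwarz and orthogonality, the remainder has norm at most

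$$\Big(\sum_{j\ge k}|z|^{2j}/j!\Big)^{1/2}\le k^{-k/4}$$

for large $k$. Hence $a_n\le2^{-cn^{1/d}\log n}$ for large $n$, which gives the upper bound on $D$.

For part 2, let $k$ be the lowest order at which a jump occurs. Integration by parts and the Riemann–Lebesgue lemma give

$$|\hat\varphi(\xi,0,\dots,0)|=\xi^{-k-1}\big(|P(\xi)|+o(1)\big)\qquad(\xi\to\infty),$$

where $P$ is a nonzero finite sum of exponentials with real frequencies. It is bounded and has positive mean square. So for large $R$, we have $|P|\ge c$ on a subset of $[R,2R]$ of measure at least $cR$. Some coset of $2\pi\mathbb Z$ meets this subset in $I\ge c'R$ points.

Apply (3) to the functions $e^{\mathrm i\xi x^{(1)}}$ at these frequencies and to the points $(j/I',0,\dots,0)$, where $0\le j<I'=\lceil R\rceil$. The rows are orthogonal, with norms at least $c\sqrt{I'}R^{-k-1}$. Thus $a_n\ge n^{-C}$ for large $n$, and $D\log D\ge cL$. ∎

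Under randomized ETH, planning with uniform or Beta(3,3) noise is therefore superpolynomially harder than planning with Gaussian noise, in every fixed dimension.

### B. A Single Integrator in a Corridor

The systems in Theorem 3 are constructed for the purpose. The same growth occurs in the fixed system

$$x_{t+1}=\operatorname{sat}(x_t-u_t)+w_t,\qquad x_0=0,\quad u_t\in[0,1],\quad w_t\sim\mathrm{Unif}[0,2].$$

The safe set is $[0,1]$, and policies are constant with unit durations. The map $\operatorname{sat}$ projects onto $[-1,1]$ and has no effect while the state is safe.

**Proposition 2 (Corridor).** Let $L=\log(1/\delta)$. The maximum over depths of the number of $W_1$ balls of radius $\delta$ needed to cover the reachable laws is $2^{\Theta(L^2/\log L)}$.

*Proof.* Theorem 1 and Lemma 1 give the upper bound.

Let $\rho_t$ be the density of $x_t$ on the event $b_t=0$. On $[0,1]$,

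$$\rho_1=\tfrac12,\qquad\rho_{t+1}(x)=\tfrac12\int_0^{\min\{1,x+u_t\}}\rho_t.$$

So $\rho_t$ is $\frac14$-Lipschitz there, and $2^{-t}x^{t-1}/(t-1)!\le\rho_t(x)\le\frac12$.

Put $\rho=\rho_{n+1}$, and let $s_j$ be the sum of the last $j$ controls, with $s_0=0$. Choose each of $s_1,\dots,s_n$ independently from a grid of spacing $n^{-n}$ in $[\frac j{4n},\frac j{4n}+\frac1{8n}]$. This gives $2^{\Omega(n^2\log n)}$ valid control sequences.

By induction on $j$, the derivative $\rho^{(j-1)}$ is Lipschitz on $(0,1-s_{j-1})$, and

$$\rho^{(j)}(x)=\begin{cases}2^{-j}\rho_{n+1-j}(x+s_j),&0<x<1-s_j,\\0,&1-s_j<x<1-s_{j-1}.\end{cases}$$

In particular, $\rho$ is a polynomial of degree at most $n$ between consecutive breakpoints $1-s_j$, and also on $(0,1-s_n)$.

Take two choices with $s_j<\tilde s_j$ for some $j$, and let $g=\rho-\tilde\rho$. On the interval $U=[1-\tilde s_j,1-s_j]$ we have $g^{(j)}\ge n^{-Cn}$. Hence $g^{(j-1)}$ increases across $U$ by at least $n^{-Cn}n^{-n}$.

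On the intervals of length $1/(8n)$ adjoining $U$, the function $g$ is a polynomial of degree at most $n$. Markov's polynomial inequality bounds $|g^{(j-1)}|$ at both ends of $U$ by $n^{Cn}\|g\|$. Therefore $\|g\|\ge n^{-O(n)}$.

The function $g(\operatorname{clip}x)\mathbf 1_{b=0}$ is 1-Lipschitz for $d_{\mathcal Y}$. So the two laws are at $W_1$ distance at least $\int_0^1g^2\ge\|g\|^2\ge n^{-O(n)}$. Take $n=\lfloor cL/\log L\rfloor$. ∎

## VII. Conclusion

For Lipschitz systems in fixed dimension with additive noise satisfying Assumption 1, the worst-case number of distinguishable reachable distributions is $S^{\Theta(D(S))}$. Particle SMO-SST approximates the risk–cost front in time $S^{O(D(S))}$. For computable noise, randomized ETH rules out a smaller order of exponent.

The bounds are asymptotic, and their constants depend on the dimension and the noise level. The lower bound concerns sequences of parameterized policies, including open-loop plans, and does not address unrestricted state feedback. Two cases remain open: noise that reaches only some coordinates, and the lower bound for systems with both a bounded Lipschitz constant and no second disturbance.
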